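\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Sp}{\mathbf{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Minimax Direct Fidelity Estimation\\for Permutation-Symmetric Target States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimax design selects the measurements for fidelity estimation by minimizing the worst-case variance, but for a general $n$-qubit target the design problem has exponential size. We determine the worst-case cost for pure targets in the symmetric subspace, with no assumption on the measured state. Measuring all qubits along one random axis and counting excitations gives an explicit unbiased estimator with variance $O(\sqrt n)$ for every such target, which improves the linear bound implied by spin tomography. The variance is bounded by an absolute constant for every Dicke state, at every excitation number, and with high probability for a Haar-random symmetric target. We prove a matching lower bound for all single-qubit measurement protocols without feedback inside a copy, even if they are biased and adapt between copies. In this model the worst-case cost of small additive error $\varepsilon$ and failure probability $\delta\le1/3$ is therefore $\Theta(\sqrt n\,\varepsilon^{-2}\log(1/\delta))$ copies. The upper bounds need only $O(n^2)$ fixed axes, generally not Pauli axes, for which the exact minimax semidefinite program has polynomial size.
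\end{abstract}

\section{Introduction}
The fidelity with a known pure target is the usual measure of how well a quantum state has been prepared. Direct fidelity estimation \cite{flammia,dasilva} and classical shadows \cite{huang} obtain it without tomography. With local Pauli measurements, a number of copies sublinear in the Hilbert-space dimension suffices for every target \cite{acharya}, but that number is still exponential in the number $n$ of qubits.

Cha and Lee \cite{cha} treated the choice of measurement law and reconstruction coefficients as a minimax problem. They stressed that the relevant quantity is the second moment under the worst physical state, which can be much smaller than the largest squared output, and they expressed the optimal variance as a semidefinite program (SDP). Their SDP has exponential size, and they asked whether targets with symmetry admit smaller formulations or analytic solutions. For such targets one also wants to know how the optimal variance grows with $n$.

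We address these questions for pure states in the symmetric subspace. This class contains the GHZ, W, Dicke, and spin-squeezed states. Its natural measurement applies the same rotation to every qubit and counts excitations. Such collective measurements underlie permutationally invariant tomography \cite{toth,moroder} and are used to measure Dicke-state fidelities in current experiments \cite{sun}. Only the target is assumed to be symmetric. The laboratory supplies independent copies of an arbitrary state.

To our knowledge, the best earlier guarantee for this class is linear in $n$. A variance bound of $n+1$ follows from the spin-tomography formula of D'Ariano, Maccone, and Paini \cite{dariano}, as we recall in Section~\ref{sec:model}. Sauvage and Larocca \cite{sauvage} likewise report a linear cost for certain global observables with permutation-invariant shadows. For the W state, direct fidelity estimation has the guarantee $O(n^2)$ \cite{flammia}. Spin moments give one-sided bounds on Dicke-state fidelities \cite{somma}. Verification, which only has to distinguish fidelity $1$ from fidelity at most $1-\varepsilon$, is known to be possible with $O(n/\varepsilon)$ copies for Dicke states \cite{liu} and $O(\sqrt n/\varepsilon)$ copies for the W state \cite{li}.

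We prove five results. First, for every spin-$j$ state, the likeliest outcome along a random axis has expected probability $O(j^{-1/2})$. Second, this maximal inequality gives an explicit design with worst-case variance $O(\sqrt n)$ for every symmetric target. Third, the variance can be made $O(1)$ for all Dicke states and for most symmetric targets. Fourth, these bounds hold on a fixed grid of $O(n^2)$ axes, where the SDP of \cite{cha} has polynomial size. Finally, an explicit symmetric target requires $\Omega(\sqrt n\,\varepsilon^{-2}\log(1/\delta))$ copies for additive error $\varepsilon$ and failure probability $\delta$. The lower bound allows a different positive operator-valued measure (POVM) on every qubit, adaptivity between copies, and arbitrary post-processing. It does not allow feedback between qubits of the same copy.

The reconstruction coefficients that we use are those of \cite{dariano}. The sampling laws, their analysis, and the lower bound are the new part of this work. Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line.

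\section{Collective measurements and an unbiased estimator}
\label{sec:model}
Let $\Hs=(\C^2)^{\otimes n}$, $J=n/2$, and $d=n+1$. Write $\sigma$ for the vector of Pauli matrices and $\Sp=\frac12\sum_i\sigma_i$ for the total spin. The space $\Hs$ is a direct sum of spin-$j$ representations $V_j$ with $j\in\{J,J-1,\ldots\}$. The representation $V_J$ occurs once. It is the symmetric subspace, and its dimension is $d$. The target is a unit vector $\psi\in V_J$, and we set $O=|\psi\rangle\langle\psi|$ and $F(\rho)=\tr(\rho O)$. The Dicke states are the eigenvectors $|J,k\rangle$ of $S_z$ in $V_J$.

The framework of \cite{cha} allows any finite measurement family. The local Pauli family is unsuitable here, even for product targets.

\begin{example}
Let $e=(1,1,1)/\sqrt3$ and $O=((I+e\cdot\sigma)/2)^{\otimes n}$. Every unbiased one-shot estimator based on local Pauli settings has worst-case variance at least $(3/2)^n-1$.
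\end{example}

\begin{proof}
Put $D=((I+2e\cdot\sigma)/2)^{\otimes n}$, so that $\tr(OD)=(3/2)^n$. The effects $P_b$ of any Pauli setting satisfy $\sum_b\tr(DP_b)^2/\tr(OP_b)=(3/2)^n$. Pairing the unbiasedness identity with $D$ and applying Cauchy--Schwarz shows that the second moment in the state $O$ is at least $(3/2)^n$.
\end{proof}

For a unit vector $u\in\R^3$ and $m\in\{-J,\ldots,J\}$, let $P_{u,m}$ be the projector onto $u\cdot\Sp=m$. This POVM is implemented by measuring every qubit along $u$. Write $p_\rho(m|u)=\tr(\rho P_{u,m})$, with value zero for $|m|>J$, and let $\dd u$ be the uniform probability measure on the sphere. Schur's lemma gives, for every unit vector $\xi\in V_j$,
\begin{equation}
\int p_\xi(m|u)\,\dd u=\frac1{2j+1}\qquad(|m|\le j).
\label{eq:schur}
\end{equation}

One shot draws $u$ from a density $q$, observes $m$, and returns $X=\alpha_{u,m}/q(u)$. We require $\alpha_{u,m}=0$ wherever $q(u)=0$ and omit such axes from integrals. As in \cite{cha}, the estimator is unbiased exactly when
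\begin{equation}
\int\sum_m\alpha_{u,m}P_{u,m}\,\dd u=O,
\label{eq:unbiased}
\end{equation}
and then $\Var_\rho(X)=\tr(\rho\M_q)-F(\rho)^2$, where
\[
\M_q=\int\sum_m\frac{\alpha_{u,m}^2}{q(u)}P_{u,m}\,\dd u.
\]
Thus the worst-case variance is at most $\|\M_q\|$. The operator $\M_q$ preserves each copy of $V_j$ and acts identically on all of them, so
\begin{equation}
\|\M_q\|=\max_{j}\max_{\substack{\xi\in V_j\\ \|\xi\|=1}}\int\sum_m p_\xi(m|u)\frac{\alpha_{u,m}^2}{q(u)}\,\dd u.
\label{eq:sector}
\end{equation}

We always use the coefficients
\begin{equation}
\alpha_{u,m}=d\Bigl[p_\psi(m|u)-\frac12\sum_{\nu=\pm1}p_\psi(m+\nu|u)\Bigr].
\label{eq:alpha}
\end{equation}
They are the spin-tomography kernel of \cite{dariano}. We include the derivation because we need its validity on all of $\Hs$, without a measurement of the total spin.

\begin{observation}
\label{obs:kernel}
The coefficients in Eq.~\eqref{eq:alpha} satisfy Eq.~\eqref{eq:unbiased}, and
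\begin{align*}
Z_2&:=\int\sum_m\alpha_{u,m}^2\,\dd u\le2d,\\
Z_\infty&:=\int\max_m|\alpha_{u,m}|\,\dd u\le\sqrt d.
\end{align*}
\end{observation}

\begin{proof}
Let $\mathrm{SU}(2)$ act by $U=e^{-i\varphi u\cdot\Sp}$ with $0\le\varphi\le2\pi$. Its Haar measure is $\dd U=(1-\cos\varphi)\,\dd\varphi\,\dd u/(2\pi)$. Set $\chi(U)=\langle\psi|U|\psi\rangle$. Since $V_J$ occurs once in $\Hs$, Schur orthogonality gives
\[
O=d\int\overline{\chi(U)}\,U\,\dd U,\qquad\int|\chi|^2\,\dd U=\frac1d.
\]
Insert $U=\sum_me^{-i\varphi m}P_{u,m}$. The coefficient of $P_{u,m}$ is
\[
\frac d{2\pi}\int_0^{2\pi}(1-\cos\varphi)\,\overline\chi\,e^{-i\varphi m}\,\dd\varphi=\alpha_{u,m}.
\]
Bessel's inequality and $1-\cos\varphi\le2$ give $Z_2\le2d^2\int|\chi|^2\dd U=2d$. Also $Z_\infty\le d\int|\chi|\,\dd U\le\sqrt d$.
\end{proof}

The law $q(u)\propto\max_m|\alpha_{u,m}|$ has outputs bounded by $\sqrt d$, which is the linear variance bound mentioned above. To improve it, we must use the fact that a physical state cannot place its weight on a prescribed outcome along most axes.

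\section{From rotation matrices to a maximal inequality}
Fix $j\ge1/2$ and let $\lambda=\sqrt{j(j+1)}$. For $|m|\le j$, define $\theta_m\in(0,\pi)$ by $\cos\theta_m=m/\lambda$, and put $s_m=\sin\theta_m$ and $R_m=\lambda s_m$. Then
\begin{equation}
R_m^2\ge j,\qquad s_m^2\ge\frac1{j+1}\ge\frac1{2\lambda}.
\label{eq:small}
\end{equation}
For fixed $m,k$, consider the real Wigner function
\[
y(\theta)=y^j_{mk}(\theta)=\langle j,m|e^{-i\theta S_y}|j,k\rangle.
\]
On $0<\theta<\pi$ we also use the coordinates $t=\cos\theta$ and $x=\log\tan(\theta/2)$. A prime means $\dd/\dd\theta$, and a dot means $\dd/\dd x=\sin\theta\,\dd/\dd\theta$. The differential equation for $y$ \cite{varshalovich} reads $\ddot y+Qy=0$, where
\begin{align}
Q&=R_m^2\sin^2\theta-(k-m\cos\theta)^2\notag\\
&=\lambda^2(t_+-t)(t-t_-).
\label{eq:Q}
\end{align}
Here $t_\pm=\cos(\theta_m\mp\theta_k)=t_0\pm r$, with $t_0=\cos\theta_m\cos\theta_k$ and $r=s_ms_k$. We call $\{Q>0\}$ the allowed interval. Set $R=\min(R_m,R_k)$. Since $Q$ is symmetric in $m$ and $k$, we have $Q\le R^2\sin^2\theta$.

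\begin{proposition}[Uniform bounds on Wigner functions]
\label{prop:wigner}
For all $j,m,k$ and $0<\theta<\pi$,
\begin{align}
|(y^2)'|&\le C/\sin\theta,\label{eq:lip}\\
\dot y^2+|Q|y^2&\le CR\sin\theta,\label{eq:energy}\\
y^2\sin\theta&\le C\lambda^{-1/2}.\label{eq:HS}
\end{align}
If $Q<0$ between $\theta$ and $\tilde\theta$, and $\tilde\theta$ is the nearer of the two to the allowed interval, then
\begin{equation}
y(\theta)^2\le y(\tilde\theta)^2\exp\biggl(-2\biggl|\int_{\tilde\theta}^{\theta}\frac{\sqrt{|Q|}}{\sin\vartheta}\,\dd\vartheta\biggr|\biggr).
\label{eq:decay}
\end{equation}
\end{proposition}

Equation~\eqref{eq:HS} is the inequality of Haagerup and Schlichtkrull \cite{haagerup}. We need the derivative bounds as well, uniformly through the zeros of $Q$. The proof follows the classical Sonin method of monotone energies \cite{szego}.

\begin{proof}
Let $E=\dot y^2+Qy^2$ and $w=y\dot y$. Then
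\[
\dot E=\dot Qy^2,\qquad\dot w=\dot y^2-Qy^2.
\]
Both $E$ and $w$ tend to zero as $\theta\to0,\pi$. Since $\dot Q=2\lambda^2(t-t_0)(1-t^2)$, the function $E$ increases up to the point $x_0$ where $t=t_0$ and then decreases. In particular $E\ge0$, so $|Q|y^2\le\dot y^2$ wherever $Q\le0$. There we also have $\dot w\ge0$. Hence $w\ge0$ to the left of the allowed interval and $w\le0$ to its right. As $\dd(\dot y^2)/\dd x=-2Qw$, the functions $|w|$, $|y|$, and $|\dot y|$ all decrease away from the allowed interval. Integrating $|w|\ge\sqrt{|Q|}\,y^2$ proves Eq.~\eqref{eq:decay}.

\emph{The central interval.} On the allowed interval define
\[
A=\frac{E}{2\sqrt Q},\qquad a=\frac{\dot Q}{4Q^{3/2}}.
\]
Then $|w|\le A$ and $\dot A=-a\dot w$. For $t\ge t_0$,
\[
2\lambda a=\frac{1-t}{t_+-t}\cdot\frac{t-t_0}{t-t_-}\cdot\frac{1+t}{\sqrt{r^2-(t-t_0)^2}}
\]
is a product of nonnegative nondecreasing functions of $t$, and it tends to infinity at $t_+$. The case $t\le t_0$ is symmetric. Thus $a$ is monotone, and $\mathcal I=\{|a|\le1/8\}$ is a compact interval in the coordinate $x$. With $A_0=A(x_0)$, integration by parts gives
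\[
A(x)-A_0=-a(x)w(x)+\int_{x_0}^xw\,\dd a.
\]
On $\mathcal I$ the right-hand side is at most $\frac14\sup_{\mathcal I}A$ in absolute value. Therefore $\frac23A_0\le A\le\frac43A_0$ on $\mathcal I$.

We claim that $A_0\le C$. By Eq.~\eqref{eq:small}, on the allowed interval
\[
1-t^2\le s_m^2+s_k^2+2r\le8\lambda r^2.
\]
It follows that the interval $|t-t_0|\le r/50$ lies in $\mathcal I$, and that $E\ge A_0\lambda r$ there. Fix a nonzero smooth function $\zeta$ supported in $[-1/50,1/50]$, and put $\eta=\sin\theta\,\zeta((t-t_0)/r)$. Since $\lambda r\ge1/2$, we have $|\dot\eta|\le C\lambda r\sin\theta$. Multiplying the differential equation by $\eta^2y$ and integrating by parts gives
\[
\int\eta^2\dot y^2\,\dd x\le\int(2\eta^2Q+4\dot\eta^2)y^2\,\dd x.
\]
Now $\sin^2\theta\,\dd x=|\dd t|$, and $\int_{-1}^1y^2\,\dd t=2/(2j+1)$ by Eq.~\eqref{eq:schur}. Hence
\[
cA_0\lambda r^2\le\int\eta^2E\,\dd x\le C\lambda^2r^2\int_{-1}^1y^2\,\dd t\le C\lambda r^2,
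\]
which proves the claim. On $\mathcal I$ we conclude that $|w|\le C$ and $E\le C\sqrt Q\le CR\sin\theta$. These are Eqs.~\eqref{eq:lip} and \eqref{eq:energy}.

\emph{Outside the central interval.} We treat $x=x_1+h$, where $x_1$ is the right endpoint of $\mathcal I$ and $h\ge0$. The left side is identical. Write $Q_1,E_1$ for the values at $x_1$, so that $E_1\le C\sqrt{Q_1}$. The monotonicity established above gives $\dot y^2\le E_1$ and $|Q|y^2\le E_1$ for all $h\ge0$.

Suppose that $Q_1\le64$. Then $|w|\le C$ because $|y|\le1$, and $\dot y^2+|Q|y^2\le C$. Moreover $|y'|\le R$, because $\|S_y|j,k\rangle\|\le R_k$ and likewise for $m$. Thus also $\dot y^2+|Q|y^2\le2R^2\sin^2\theta$. The geometric mean of these two bounds is Eq.~\eqref{eq:energy}.

Suppose that $Q_1>64$. The function $\sin\theta=1/\cosh x$ changes by a factor of at most $e^h$ over a distance $h$, and $|t-t_0|$ increases with $h$. Since $|\dot Q(x_1)|=Q_1^{3/2}/2$,
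\[
Q(x_1+h)\le Q_1-\tfrac14Q_1^{3/2}(1-e^{-2h}).
\]
Thus $Q$ vanishes at some $h\le4/\sqrt{Q_1}$. Up to that point $|y|\le5\sqrt{E_1/Q_1}$, so $|w|\le5E_1/\sqrt{Q_1}\le C$, and afterwards $|w|$ decreases. For $h\ge1$ we have $Q\le-1$, so Eq.~\eqref{eq:decay} gives $|y|\le e^{1-h}\sqrt{E_1}$. For $h\ge2$, monotonicity gives $|\dot y(x)|\le|y(x-1)|$. Consequently, for all $h\ge0$,
\[
\dot y^2+|Q|y^2\le CE_1e^{-2h}\le CR\sin\theta.
\]

Finally, Eq.~\eqref{eq:lip} shows that $y^2\sin\theta$ is $C$-Lipschitz. It is nonnegative, vanishes at $0$ and $\pi$, and has integral $2/(2j+1)$. This implies Eq.~\eqref{eq:HS}.
\end{proof}

We next combine Eq.~\eqref{eq:lip} with the $TT^*$ argument used for Strichartz estimates \cite{keel}.

\begin{theorem}[Maximal inequality for spin measurements]
\label{thm:max}
For every $j\ge1/2$ and every unit vector $\xi\in V_j$,
\begin{equation}
\int\max_mp_\xi(m|u)\,\dd u\le\frac C{\sqrt{2j+1}}.
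\label{eq:max}
\end{equation}
\end{theorem}

\begin{proof}
We first show that, for all real $\theta,h$ with $\sin\theta\ne0$,
\begin{equation}
|y(\theta+h)-y(\theta)|\le C\sqrt{|h|/|\sin\theta|}.
\label{eq:holder}
\end{equation}
This is trivial if $|h|>|\sin\theta|/2$. Otherwise $y^2$, which is even and $2\pi$-periodic, is $(C/|\sin\theta|)$-Lipschitz between the two points by Eq.~\eqref{eq:lip}. Numbers of equal sign satisfy $|y_1-y_2|^2\le|y_1^2-y_2^2|$. If the two signs differ, we apply this on each side of a zero of $y$.

Fix a smooth compactly supported $G\ge0$ with $G(0)=0$ and $G(\mu)=1$ for $1\le|\mu|\le2$. Write $G(\mu)=\int\widehat G(h)e^{-ih\mu}\,\dd h$, so that $\int\widehat G=0$. For $\Lambda\ge1$, Eq.~\eqref{eq:holder} gives
\begin{align*}
&\bigl|\langle j,m|G(S_y/\Lambda)e^{-i\theta S_y}|j,k\rangle\bigr|\\
&\quad=\Bigl|\int\widehat G(h)\bigl(y(\theta+h/\Lambda)-y(\theta)\bigr)\dd h\Bigr|
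\le\frac C{\sqrt{\Lambda|\sin\theta|}}.
\end{align*}
For any measurable choice $m(\theta)$, define $T:V_j\to L^2[0,2\pi]$ by
\[
(T\xi)(\theta)=\langle j,m(\theta)|e^{-i\theta S_y}G(S_y/\Lambda)^{1/2}|\xi\rangle.
\]
The kernel of $TT^*$ is bounded by $C(\Lambda|\sin(\theta-\tilde\theta)|)^{-1/2}$. Schur's test gives $\|T\|^2\le C\Lambda^{-1/2}$. Let $\Pi_\Lambda$ project onto $\Lambda\le|S_y|<2\Lambda$. Choosing $m(\theta)$ to attain the maximum, we obtain for every $\xi$
\begin{equation}
\int_0^{2\pi}\!\!\max_m|\langle j,m|e^{-i\theta S_y}\Pi_\Lambda|\xi\rangle|^2\,\dd\theta\le\frac{C\|\Pi_\Lambda\xi\|^2}{\sqrt\Lambda}.
\label{eq:circle}
\end{equation}

The left-hand side of Eq.~\eqref{eq:max} equals $\E\max_m|\langle j,m|U|\xi\rangle|^2$ for a Haar-random rotation $U$. We may replace $U$ by $e^{-i\theta S_y}U$ with an independent uniform $\theta$. Split $U\xi$ into the pieces $\Pi_\Lambda U\xi$, for $\Lambda=1,2,4,\ldots$ up to $j$, and the piece with $|S_y|<1$. By Eq.~\eqref{eq:schur}, their expected squared norms are at most $2\Lambda/(2j+1)$ and $2/(2j+1)$. Equation~\eqref{eq:circle} and Minkowski's inequality bound the square root of the desired quantity by
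\[
\frac C{\sqrt{2j+1}}\Bigl(1+\sum_\Lambda\Lambda^{1/4}\Bigr)\le C(2j+1)^{-1/4}.\qedhere
\]
\end{proof}

\section{Explicit designs and a polynomial-size SDP}
Theorem~\ref{thm:max} is weak when $j$ is small. For example, a singlet gives $m=0$ along every axis. The following design therefore mixes two laws, one for large spins and one for small spins.

\begin{theorem}[Every symmetric target]
\label{thm:all}
For every unit vector $\psi\in V_J$, the density
\begin{equation}
q(u)=\frac{\sum_m\alpha_{u,m}^2}{2Z_2}+\frac{\max_m|\alpha_{u,m}|}{2Z_\infty}
\label{eq:qall}
\end{equation}
satisfies $\|\M_q\|\le C\sqrt n$.
\end{theorem}

\begin{proof}
Take a unit vector $\xi\in V_j$ in Eq.~\eqref{eq:sector}. If $j>J/2$, keep only the first term of $q$. Observation~\ref{obs:kernel} and Theorem~\ref{thm:max} give
\[
\langle\xi|\M_q|\xi\rangle\le2Z_2\int\max_mp_\xi(m|u)\,\dd u\le C\sqrt n.
\]
If $j\le J/2$, keep only the second term, which gives
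\begin{equation}
\langle\xi|\M_q|\xi\rangle\le2Z_\infty\int\sum_mp_\xi(m|u)|\alpha_{u,m}|\,\dd u.
\label{eq:low}
\end{equation}
The time reversal $\tilde\psi\in V_J$ of $\psi$ satisfies $p_{\tilde\psi}(m|u)=p_\psi(-m|u)$. Hence $\sum_mp_\xi(m|u)p_\psi(m+\nu|u)$ is the probability that the total spin of $\xi\otimes\tilde\psi$ along $u$ equals $-\nu$. Every spin in $V_j\otimes V_J$ is at least $J-j\ge J/2$. By Eq.~\eqref{eq:schur}, the average of this probability over $u$ is at most $1/(J+1)$. By Eq.~\eqref{eq:alpha}, the integral in Eq.~\eqref{eq:low} is therefore at most $2d/(J+1)\le4$. Thus $\langle\xi|\M_q|\xi\rangle\le8\sqrt d$.
\end{proof}

For Dicke states, the dependence on $n$ can be removed. By reversing the $z$ axis if necessary, we may take $k\ge0$. The quantities $\lambda,\theta_m,s_m,R_m$ now refer to spin $J$.

\begin{theorem}[Every Dicke target]
\label{thm:dicke}
Let $\psi=|J,k\rangle$ with $k\ge0$. Let $\theta=\arccos|u_z|$, $\Delta=|\theta-\theta_k|$, and $s=s_k$. Set $q(u)=\omega(\theta)/\sin\theta$, where $\omega$ is the probability density on $[0,\pi/2]$ with
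\begin{equation}
\omega(\theta)\propto\frac s{\Delta^{1/2}(s+\Delta)^{3/2}}.
\label{eq:qdicke}
\end{equation}
Then $\|\M_q\|\le C$, uniformly in $n$ and $k$.
\end{theorem}

\begin{proof}
The substitution $(u,m)\mapsto(-u,-m)$ leaves $P_{u,m}$, $\alpha_{u,m}$, and $s_m$ unchanged. In pointwise bounds we may thus assume $u_z\ge0$, so that $p_\psi(m|u)=y^J_{mk}(\theta)^2$. We first prove
\begin{equation}
|\alpha_{u,m}|\sin\theta\le C\frac{\min(s_m,s)}{(s_m+\Delta)^2}.
\label{eq:envelope}
\end{equation}

\emph{The case $\Delta<16s_m$.} It suffices to prove Eq.~\eqref{eq:envelope} with denominator $s_m^2$. For $|m|=J$ this follows from Eq.~\eqref{eq:HS}, since $s_m=(J+1)^{-1/2}\le s$. Let $|m|\le J-1$, $y=y^J_{mk}$, and $W=(k-m\cos\theta)/\sin\theta$. The ladder relations give
\[
\sqrt{R_m^2\mp m}\;y^J_{m\pm1,k}=Wy\pm y'.
\]
Since $R_m^2-W^2=Q/\sin^2\theta$, substitution in Eq.~\eqref{eq:alpha} yields
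\begin{align*}
(R_m^4-m^2)\frac{\alpha_{u,m}}d
={}&\frac{R_m^2(Qy^2-\dot y^2)}{\sin^2\theta}\\
&-2mWyy'-m^2y^2.
\end{align*}
Each term on the right is at most $CR_m^2R/\sin\theta$ in absolute value. For the first term this is Eq.~\eqref{eq:energy}. For the second, $|W|\le R_m+\sqrt{|Q|}/\sin\theta$, so Eqs.~\eqref{eq:lip} and \eqref{eq:energy} give $|Wyy'|\le CR_m/\sin\theta$, and $|m|\le J\le R_mR$. For the third, use Eq.~\eqref{eq:HS} and $J^{3/2}\le R_m^2R$. Finally $R_m^2\ge3J-1\ge2|m|$, so $R_m^4-m^2\ge\frac34R_m^4$. Hence $|\alpha_{u,m}|\sin\theta\le CdR/R_m^2$, as required.

\emph{The case $\Delta\ge16s_m$.} Let $l\in\{m-1,m,m+1\}$ with $|l|\le J$. Then $s_l\le2s_m$ by Eq.~\eqref{eq:small}, so $\arcsin s_l\le\Delta/4$. Put $\theta_*=\theta_k$ if $l\ge0$, and $\theta_*=\pi-\theta_k$ otherwise. For the pair $(l,k)$, both zeros of $Q$ in $[0,\pi]$ lie within $\Delta/4$ of $\theta_*$, while $|\theta-\theta_*|\ge\Delta$. Let $\tilde\theta$ be the point at distance $\Delta/2$ from $\theta$ in the direction of $\theta_*$. Concavity of the sine gives $\sin\tilde\theta\ge\frac12\sin\theta$, and also
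\[
|\cos\vartheta-\cos\beta|\ge\frac{|\vartheta-\beta|\sin\vartheta}\pi\qquad(\vartheta,\beta\in[0,\pi]).
\]
By Eq.~\eqref{eq:Q}, $\sqrt{|Q|}/\sin\vartheta\ge c\lambda\Delta$ between $\theta$ and $\tilde\theta$. Equations~\eqref{eq:HS} and \eqref{eq:decay} give $p_\psi(l|u)\sin\theta\le C\lambda^{-1/2}e^{-c\lambda\Delta^2}$. Therefore
\[
|\alpha_{u,m}|\sin\theta\le C\lambda^{1/2}e^{-c\lambda\Delta^2}\le C\lambda^{-1/2}\Delta^{-2}.
\]
Together with Eq.~\eqref{eq:small}, this completes the proof of Eq.~\eqref{eq:envelope}.

\emph{The second moment.} The right-hand side of Eq.~\eqref{eq:qdicke} has integral at most $4$. If $\Delta\ge s/2$, it follows that $\omega\ge cs/\Delta^2$, so the output $\alpha_{u,m}/q(u)$ is bounded by an absolute constant. If $\Delta<s/2$, then $\sin\theta\ge s/2$ and $1/\omega\le C\sqrt{s\Delta}$. In this range
\[
\frac{\alpha_{u,m}^2}{q(u)}\le C\frac{\min(s_m,s)^2}{(s_m+\Delta)^4}\sqrt{\frac\Delta s}\le Ch_m,
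\]
where
\[
h_m=s_m^{-2}\min\bigl\{(s_m/s)^{1/2},(s/s_m)^2\bigr\}
\]
does not depend on $u$. For a unit vector $\xi\in V_j$, Eq.~\eqref{eq:schur} now gives
\[
\langle\xi|\M_q|\xi\rangle\le C+\frac C{2j+1}\sum_{|m|\le j}h_m.
\]
The fraction of $m\in\{-j,\ldots,j\}$ with $s_m\le\beta$ is at most $C\beta^2$. Indeed, $s_m$ decreases with $|m|$, so this fraction is largest for $j=J$, where it is at most $2(\lambda\beta^2+1)/d$. It is zero unless $\beta^2\ge1/(J+1)$. Thus the indices with $2^{i-1}s<s_m\le2^is$ contribute at most $C\min(2^{i/2},2^{-2i})$. Summing over $i\in\mathbb Z$ proves the theorem.
\end{proof}

For most symmetric targets, even the uniform law has constant variance.

\begin{theorem}[Generic symmetric targets]
\label{thm:generic}
Let $\psi$ be a Haar-random unit vector in $V_J$, and let $q\equiv1$. For every fixed $K$, the probability that $\|\M_q\|\le9$ is $1-O(n^{-K})$.
\end{theorem}

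\begin{proof}
Write $\psi=g/\|g\|$ with $g$ a standard complex Gaussian vector in $V_J$. Let $Y_{u,m}=\|P_{u,m}g\|^2$, with value zero for $|m|>J$, and let $H(Y)=(Y-2)^2-2$. For jointly standard complex Gaussians $g_1,g_2$ with correlation $\gamma$, Wick's formula gives
\[
\E\bigl[H(|g_1|^2)H(|g_2|^2)\bigr]=4|\gamma|^4.
\]
For $\nu\in\{0,\pm1\}$, define an operator on $V_j$ by
\[
B_{j,\nu}=\int\sum_{m:\,|m+\nu|\le J}H(Y_{u,m+\nu})\,P_{u,m}\big|_{V_j}\,\dd u.
\]
Its expected squared Frobenius norm is
\begin{equation}
2\int_0^\pi\sum_{m,k}\bigl(y^J_{m+\nu,k+\nu}\bigr)^4\bigl(y^j_{mk}\bigr)^2\sin\theta\,\dd\theta,
\label{eq:frob}
\end{equation}
where the sum is over indices for which both factors are defined.

The matrix $((y^j_{mk})^2)_{m,k}$ represents conjugation by $e^{-i\theta S_y}$, compressed to diagonal operators. These operators form the zero-weight space of $\operatorname{End}V_j=\bigoplus_{\ell=0}^{2j}V_\ell$. The matrix is therefore orthogonally diagonalizable, and its eigenvalues are the Legendre polynomials $\mathsf P_\ell(\cos\theta)$. Bernstein's inequality $\mathsf P_\ell(\cos\theta)^2\le2/(\pi\ell\sin\theta)$ for $\ell\ge1$ \cite[Thm.~7.3.3]{szego} gives
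\[
\sum_{m,k}(y^j_{mk})^4\le\frac{C\log d}{\sin\theta}.
\]
In Eq.~\eqref{eq:frob}, bound one factor $(y^J)^2$ using Eq.~\eqref{eq:HS}, and apply Cauchy--Schwarz to the remaining sum. We obtain
\begin{align*}
\E\|B_{j,\nu}\|_F^2&\le C\log d\int_0^\pi\min\Bigl\{1,\frac1{\sqrt n\sin\theta}\Bigr\}\dd\theta\\
&\le Cn^{-1/2}\log^2d.
\end{align*}
The variable $\|B_{j,\nu}\|_F^2$ is a polynomial of degree at most eight in Gaussian variables. For each fixed $p$, its $L^p$ norm is at most a constant, depending only on $p$, times its $L^1$ norm \cite[Ch.~5]{janson}. By Markov's inequality and a union bound, with probability $1-O(n^{-K})$ we have $\|B_{j,\nu}\|\le n^{-1/8}$ for all $j,\nu$, and also $|\|g\|^2/d-1|\le n^{-1/8}$.

On this event, uniformly over $j$, $\nu$, and unit vectors $\xi\in V_j$,
\[
\int\sum_mp_\xi(m|u)(Y_{u,m+\nu}-2)^2\,\dd u=2+o(1).
\]
Here the term omitted from $B_{j,\nu}$ occurs only for $j=J$ and has weight $1/d$. Now $\|g\|^2\alpha_{u,m}/d$ is a linear combination of the three functions $Y_{u,m+\nu}-2$, with coefficients $1,-\frac12,-\frac12$. Minkowski's inequality gives $\|\M_q\|\le8+o(1)$.
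\end{proof}

We now return to a finite measurement family, as in \cite{cha}. Take $4n+1$ Gauss--Legendre nodes for $u_z$ and $8n+1$ equally spaced azimuths. The resulting axes $u_i$ carry positive weights $w_i$ that integrate every polynomial of degree at most $8n$ exactly against $\dd u$.

\begin{proposition}[A fixed grid suffices]
\label{prop:grid}
The coefficients $w_i\alpha_{u_i,m}$ are unbiased on this grid. For every density $q$, there is an explicit law $\tilde q$ on the grid whose second-moment operator is at most $4\M_q$.
\end{proposition}

\begin{proof}
Both $P_{u,m}$ and $\alpha_{u,m}$ are polynomials of degree at most $n$ in $u$, which proves unbiasedness. Let $K_L(u\cdot v)$ be the reproducing kernel of polynomials of degree at most $L$ on the sphere. It satisfies $\int K_L(u\cdot v)^2\,\dd u=K_L(1)=(L+1)^2$. Put $\kappa=|K_{2n}K_{4n}|/(2n+1)^2$. Cauchy--Schwarz and exactness of the grid give
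\[
\sum_iw_i\kappa(u_i\cdot v)\le\frac{4n+1}{2n+1}\le2.
\]
Let $\tilde q_i$ be proportional to $w_i\int\kappa(u_i\cdot v)q(v)\,\dd v$. The normalizing constant is at most $2$.

Fix a unit vector $\xi\in\Hs$. The vector $\Phi(u)=\sum_m\alpha_{u,m}P_{u,m}\xi$ is a polynomial of degree at most $2n$, and $\|\Phi(u)\|^2=\sum_mp_\xi(m|u)\alpha_{u,m}^2$. Reproducing $v\mapsto\Phi(v)K_{2n}(u\cdot v)$ at $v=u$ with $K_{4n}$ gives $\|\Phi(u)\|\le\int\kappa(u\cdot v)\|\Phi(v)\|\,\dd v$. By Cauchy--Schwarz,
\begin{align*}
\sum_i\frac{w_i^2\|\Phi(u_i)\|^2}{\tilde q_i}
&\le2\sum_iw_i\int\kappa(u_i\cdot v)\frac{\|\Phi(v)\|^2}{q(v)}\,\dd v\\
&\le4\langle\xi|\M_q|\xi\rangle.\qedhere
\end{align*}
\end{proof}

Algorithm~\ref{alg} collects the offline and online steps. It does not require solving an optimization problem.

\begin{algorithm}
\caption{Fidelity Estimation for a Symmetric Target}
\label{alg}
\begin{algorithmic}[1]
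\REQUIRE Target $\psi\in V_J$, number of copies $N$, failure probability $\delta$
\STATE Offline, compute $\alpha$ from Eq.~\eqref{eq:alpha}, take $q$ from Theorem~\ref{thm:all}, \ref{thm:dicke}, or \ref{thm:generic}, and form the grid law $\tilde q$.
\FOR{$l=1$ to $N$}
\STATE Draw $i\sim\tilde q$ and measure all qubits of a fresh copy along $u_i$, obtaining the spin component $m$.
\STATE Record $X_l=w_i\alpha_{u_i,m}/\tilde q_i$.
\ENDFOR
\STATE Split the records into $\lceil8\log(1/\delta)\rceil$ equal groups and return the median of the group means.
\end{algorithmic}
\end{algorithm}

\begin{corollary}[Number of copies]
\label{cor:samples}
Let $0<\varepsilon<1$ and $0<\delta\le1/3$. For every $n$-qubit state $\rho$, Algorithm~\ref{alg} estimates $F(\rho)$ within $\varepsilon$ with probability at least $1-\delta$ from
\[
N=O\bigl(\sqrt n\,\varepsilon^{-2}\log(1/\delta)\bigr)
\]
copies. For every Dicke target, and for every target satisfying the conclusion of Theorem~\ref{thm:generic}, $N=O(\varepsilon^{-2}\log(1/\delta))$ suffices.
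\end{corollary}

\begin{proof}
Each record is unbiased and has variance at most $4\|\M_q\|$. By Chebyshev's inequality, the mean of $\lceil16\|\M_q\|/\varepsilon^2\rceil$ records is accurate with probability at least $3/4$. Hoeffding's inequality bounds the failure probability of the median by $\delta$.
\end{proof}

For small $\varepsilon$, the second bound is optimal up to a constant even among unrestricted measurements, because the task includes estimating the bias of a coin.

\begin{remark}[Size of the exact SDP]
On the grid, the SDP of \cite[Thm.~3]{cha} has $O(n^3)$ scalar variables and $O(n^3)$ constraints of size $2\times2$. As in symmetric state reconstruction \cite{moroder}, its operator constraints need only be imposed once on each $V_j$. This gives $\lfloor n/2\rfloor+1$ blocks of size at most $n+1$. By Proposition~\ref{prop:grid}, the optimum is $O(\sqrt n)$ for every symmetric target and $O(1)$ for every Dicke target.
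\end{remark}

\section{A matching lower bound}
A \emph{product protocol} measures each of $N$ copies with a tensor product of single-qubit POVMs. The POVMs may depend on the target, on random bits, and on all outcomes from earlier copies. The final estimate is an arbitrary function of the record.

Let $|D_b\rangle=|J,J-b\rangle$ be the Dicke state with $b$ excitations. Let $\mathcal K$ be the set of multiples of $\lfloor\sqrt n\rfloor$ in $[n/2,3n/4]$. We take $n$ large, so that $|\mathcal K|\ge c\sqrt n$, and define
\begin{equation}
|\phi\rangle=\frac1{\sqrt{|\mathcal K|}}\sum_{b\in\mathcal K}|D_b\rangle,\qquad
|\psi\rangle=\frac{|0^n\rangle+|\phi\rangle}{\sqrt2}.
\label{eq:hard}
\end{equation}
Evenly spaced Dicke superpositions also occur in permutation-invariant codes \cite{ouyang}. Here their role is to have small overlap with every coherent state, like the polynomials of Ryll and Wojtaszczyk \cite{ryll}. We show that the coherence between the two branches of $\psi$ is hard to detect. A two-point argument of this general kind is used for photon counting in \cite{bosonic}.

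Let $|u\rangle$ be the coherent state in which every qubit has Bloch vector $u$, and let $z=(0,0,1)$. Then $|\langle u|D_b\rangle|^2$ is a binomial probability with parameter $p=(1-u_z)/2$. For $b\in\mathcal K$, Stirling's formula and Pinsker's inequality bound it by $Cn^{-1/2}e^{-2(b-np)^2/n}$. Summing the square roots over $\mathcal K$ gives
\begin{equation}
|\langle u|\phi\rangle|\le
\begin{cases}
Cn^{-1/2}&\text{for all }u,\\
Ce^{-n/16}&\text{if }u_z>1/2.
\end{cases}
\label{eq:flat}
\end{equation}

Refining a POVM can only help a protocol. We may therefore assume that the POVM on qubit $i$ is $(I+v\cdot\sigma)\,\pi_i(\dd v)$, where $\pi_i$ is a probability measure on unit vectors with mean zero. Let $f_\rho$ be the density of the outcome $\mathbf v=(v_1,\ldots,v_n)$ with respect to $\pi=\bigotimes_i\pi_i$. For $|r|\le1$, the product state $\tau_r=((I+r\cdot\sigma)/2)^{\otimes n}$ has density
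\[
f_r=\prod_i(1+r\cdot v_i).
\]
Call $v$ \emph{bad} if $1+v_z<1/200$, and \emph{good} otherwise. Put $\mathbf s(v)=v/(1+v_z)$ for good $v$ and $\mathbf s(v)=0$ for bad $v$, and define
\[
T=\sum_i\mathbf s(v_i)\in\R^3.
\]
We first show that $T$ is rarely of order $\sqrt n$ in the state $\phi$. To treat all product measurements at once, we compare them with the coherent-state POVM.

\begin{fact}
\label{fact:resolvent}
Let $\W$ be an isometry, and let $Y,A$ be bounded self-adjoint operators with $\|Y\W-\W A\|\le K\sqrt n$. If $\operatorname{Im}\zeta=\sqrt n$, then for every $\xi$ the norms $\|(Y-\zeta)^{-1}\W\xi\|$ and $\|(A-\zeta)^{-1}\xi\|$ differ by a factor of at most $1+K$.
\end{fact}

\begin{proof}
Write $G_Y,G_A$ for the two resolvents and $D=Y\W-\W A$. Both resolvents have norm at most $n^{-1/2}$, and
\begin{align*}
G_Y\W&=(\W-G_YD)G_A,\\
G_A&=(\W^\dagger+G_AD^\dagger)G_Y\W.\qedhere
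\end{align*}
\end{proof}

\begin{proposition}[Anticoncentration]
\label{prop:anti}
Every product measurement satisfies
\[
\int\frac{f_\phi}{1+|T|^2/n}\,\dd\pi\le\frac C{\sqrt n}.
\]
\end{proposition}

\begin{proof}
The $3\times3$ matrix $\frac1n\sum_i\E_{\pi_i}[\mathbf s(v)v^{\mathsf T}]$ is positive semidefinite. Markov's inequality gives $\pi_i(v_z\ge-1/2)\ge1/3$, so its trace is at least $1/6$. It therefore has a unit eigenvector $e$ with eigenvalue $\beta\ge1/18$. Define
\[
Y_i=\frac{e\cdot\mathbf s(v_i)-\E_{\pi_i}[e\cdot\mathbf s]}\beta,\qquad Y=\sum_iY_i.
\]
The variables $Y_i$ and the vectors $b_i=\E_{\pi_i}[Y_iv_i]$ are bounded by an absolute constant, and $\sum_ib_i=ne$.

Let $\W:V_J\to L^2(\pi)$ be the isometry $(\W\xi)(\mathbf v)=2^{n/2}\langle\mathbf v|\xi\rangle$, where $|\mathbf v\rangle$ is the product vector with Bloch vectors $v_i$. Let $A=2e\cdot\Sp$. The first-moment operator of $Y$ on $\Hs$ is
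\[
\sum_ib_i\cdot\sigma_i=A+B,\qquad B=\sum_i(b_i-e)\cdot\sigma_i.
\]
Its second-moment operator differs from $(A+B)^2$ by $n$ bounded single-qubit terms. Let $\xi\in V_J$ be a unit vector. Since $\sum_i(b_i-e)=0$, the vector $B\xi$ is orthogonal to $V_J$. All pairs of qubits in $\xi$ have the same correlation matrix $\Sigma$, so the same cancellation gives
\[
\|B\xi\|^2=\sum_i(b_i-e)^{\mathsf T}(I-\Sigma)(b_i-e)\le Cn.
\]
Thus, on $V_J$, we have $\W^\dagger Y\W=A$ and $\W^\dagger Y^2\W\preceq A^2+CnI$. It follows that $\|Y\W-\W A\|\le C\sqrt n$.

The same conclusion holds for the isometry $(\W_0\xi)(u)=\sqrt d\,\langle u|\xi\rangle$ into $L^2(\dd u)$ and the variable $Y_0=(n+2)\,e\cdot u$. Indeed, its moment operators commute with $e\cdot\Sp$. In the eigenstate with eigenvalue $m$, the variable $(1+e\cdot u)/2$ has law $\mathrm{Beta}(J+m+1,J-m+1)$. Hence $Y_0$ has mean $2m$ and variance at most $n+2$.

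By Eq.~\eqref{eq:flat}, the density of $Y_0$ on the real line in the state $\phi$ is at most $C/n$. Two applications of Fact~\ref{fact:resolvent} give, whenever $\operatorname{Im}\zeta=\sqrt n$,
\[
\E_\phi\frac n{|Y-\zeta|^2}\le C\,\E_\phi\frac n{|Y_0-\zeta|^2}\le\frac C{\sqrt n}.
\]
Choose $\operatorname{Re}\zeta$ so that $Y-\operatorname{Re}\zeta=e\cdot T/\beta$. Then $|Y-\zeta|^2\le C(n+|T|^2)$, which proves the claim.
\end{proof}

Outcomes with large $|T|$ could still reveal the coherence. We hide them with a background state slightly broader than $|0^n\rangle$, namely
\[
\tau=\int\tau_{z+(u-z)/\sqrt n}\,\dd u.
\]
This state does not depend on the measurement.

\begin{proposition}[Effect of the background state]
\label{prop:mask}
For every product measurement there is an event $\mathcal E$ such that
\begin{gather}
f_\tau\ge c\,(1+|T|^2/n)f_z\quad\text{outside }\mathcal E,\label{eq:mask1}\\
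\int_{\mathcal E}\sqrt{f_zf_\phi}\,\dd\pi\le C/\sqrt n.\label{eq:mask2}
\end{gather}
\end{proposition}

\begin{proof}
Let $n_{\mathrm b}$ be the number of bad outcomes, and let $\mathcal E=\mathcal E_1\cup\mathcal E_2$, where
\begin{align*}
\mathcal E_1&=\{n_{\mathrm b}>\sqrt n\},\\
\mathcal E_2&=\{|T|>\sqrt n\text{ and }T_z\ge0.95|T|\}.
\end{align*}
Only outcomes with $f_z>0$ matter. For a unit vector $u$, put $L_i=(1+u\cdot v_i)/(1+z\cdot v_i)\ge0$. For $0\le t\le1$,
\[
f_{z+t(u-z)}=f_z\prod_i\bigl(1+t(L_i-1)\bigr).
\]
For good outcomes, $L_i-1=(u-z)\cdot\mathbf s(v_i)$ is bounded by an absolute constant.

Take $t=n^{-1/2}\le1/2$. Each bad factor is at least $1-t$. For the good factors use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Outside $\mathcal E_1$ this gives
\[
f_\tau\ge cf_z\int e^{(u-z)\cdot T/\sqrt n}\,\dd u.
\]
If $|T|\le\sqrt n$, the integral is at least $e^{-2}$. Otherwise, outside $\mathcal E_2$, we have $(u-z)\cdot T\ge|T|/40$ on the cap $u\cdot T\ge0.975|T|$, which has measure $1/80$. This proves Eq.~\eqref{eq:mask1}.

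Now let $u_z\le1/2$. A bad outcome has $|v_i+z|<1/10$, so $1+u\cdot v_i\ge0.4$ and $L_i\ge80$. For every $L\ge0$,
\[
\sqrt L\le\frac{1+L}2,\qquad\sqrt L\le\frac{3+L}4\,e^{(L-1)/4}.
\]
For $L\ge80$, the first bound holds with an extra factor $1/2$, and the second holds without the exponential. Multiplying over the qubits gives
\begin{align*}
\sqrt{f_zf_u}&\le2^{-n_{\mathrm b}}f_{(z+u)/2},\\
\sqrt{f_zf_u}&\le e^{(u-z)\cdot T/4}f_{(3z+u)/4}.
\end{align*}
On $\mathcal E_2$ the unit vector $T/|T|$ lies within $\sqrt{0.1}$ of $z$, so
\[
(u-z)\cdot T\le(0.5+\sqrt{0.1}-0.95)|T|\le-\sqrt n/8.
\]
Hence $\int_{\mathcal E}\sqrt{f_zf_u}\,\dd\pi\le2e^{-\sqrt n/32}$ for $u_z\le1/2$. For all other $u$ this integral is at most $1$.

Finally, $|\phi\rangle=d\int\langle u|\phi\rangle|u\rangle\,\dd u$ implies
\[
\sqrt{f_\phi}\le d\int|\langle u|\phi\rangle|\sqrt{f_u}\,\dd u.
\]
By Eq.~\eqref{eq:flat}, the integral in Eq.~\eqref{eq:mask2} is therefore at most $Cd\,e^{-\sqrt n/32}\le C/\sqrt n$.
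\end{proof}

\begin{theorem}[Lower bound for product protocols]
\label{thm:lower}
Let $n$ be larger than an absolute constant, $0<\varepsilon\le1/12$, and $0<\delta\le1/3$. Suppose that a product protocol estimates the fidelity with the target in Eq.~\eqref{eq:hard} within $\varepsilon$, with probability at least $1-\delta$, for every $n$-qubit state. Then
\[
N\ge c\sqrt n\,\varepsilon^{-2}\log(1/\delta).
\]
Every unbiased one-shot estimator for this target that uses product measurements has worst-case variance at least $c\sqrt n$.
\end{theorem}

\begin{proof}
For $|t|\le1/4$, consider the states
\begin{align*}
\rho_t={}&\tfrac14|0^n\rangle\langle0^n|+\tfrac14|\phi\rangle\langle\phi|+\tfrac12\tau\\
&+t\bigl(|0^n\rangle\langle\phi|+|\phi\rangle\langle0^n|\bigr).
\end{align*}
They satisfy $F(\rho_t)=F(\rho_0)+t$. For every product measurement, $|f_{\rho_t}-f_{\rho_0}|\le2|t|\sqrt{f_zf_\phi}$. The density $f_{\rho_0}$ is at least $f_\tau/2$ and at least $\sqrt{f_zf_\phi}/2$. By Propositions~\ref{prop:anti} and \ref{prop:mask},
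\begin{align}
\int\frac{(f_{\rho_t}-f_{\rho_0})^2}{f_{\rho_0}}\,\dd\pi
&\le8t^2\int_{\mathcal E^c}\frac{f_zf_\phi}{f_\tau}\,\dd\pi\notag\\
&\quad+8t^2\int_{\mathcal E}\sqrt{f_zf_\phi}\,\dd\pi\notag\\
&\le Ct^2/\sqrt n.
\label{eq:chi}
\end{align}
This bound on the $\chi^2$ divergence is preserved when the measurement is chosen at random. For an unbiased output $X$, Cauchy--Schwarz gives $t^2\le\Var_{\rho_0}(X)\cdot Ct^2/\sqrt n$, which proves the variance bound.

Equation~\eqref{eq:chi} also bounds the relative entropy of one outcome, conditionally on any earlier record. Take $t=3\varepsilon$. By the chain rule, the relative entropy between the complete records under $\rho_t$ and $\rho_0$ is at most $CN\varepsilon^2/\sqrt n$. Thresholding the estimate distinguishes the two states with both error probabilities at most $\delta$. By data processing, this relative entropy is at least
\[
(1-2\delta)\log\frac{1-\delta}\delta\ge c\log\frac1\delta.\qedhere
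\]
\end{proof}

\section{Conclusion}
Corollary~\ref{cor:samples} and Theorem~\ref{thm:lower} determine the worst-case cost of fidelity estimation for pure symmetric qubit targets under product protocols. It is $\Theta(\sqrt n\,\varepsilon^{-2}\log(1/\delta))$ for large $n$, $\varepsilon\le1/12$, and $\delta\le1/3$. Global rotations, excitation counting, and an unbiased one-shot estimator attain this order. Individual addressing, bias, and adaptivity between copies cannot improve it. For every Dicke state, the same measurements come within a constant factor of measuring the target projector itself.

We have not optimized the constants, and the upper bounds assume exact rotations and exact counting. Three questions remain open here: the effect of finite counting resolution, the extension to symmetric states of qudits, and whether feedback between qubits of one copy lowers the worst-case exponent.

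\begin{thebibliography}{99}
\bibitem{flammia} S.~T. Flammia and Y.-K. Liu, ``Direct fidelity estimation from few Pauli measurements,'' \emph{Phys. Rev. Lett.}, vol.~106, 230501, 2011.
\bibitem{dasilva} M.~P. da Silva, O.~Landon-Cardinal, and D.~Poulin, ``Practical characterization of quantum devices without tomography,'' \emph{Phys. Rev. Lett.}, vol.~107, 210404, 2011.
\bibitem{huang} H.-Y. Huang, R.~Kueng, and J.~Preskill, ``Predicting many properties of a quantum system from very few measurements,'' \emph{Nat. Phys.}, vol.~16, pp.~1050--1057, 2020.
\bibitem{acharya} J.~Acharya, A.~Dharmavarapu, Y.~Liu, and N.~Yu, ``Sublinear copies suffice for fidelity estimation with Pauli measurements,'' arXiv:2609.35547, 2026.
\bibitem{cha} H.~Cha and J.~Lee, ``Spectral minimax direct fidelity estimation for generic target states,'' arXiv:2605.01438, 2026.
\bibitem{toth} G.~T\'oth \emph{et al.}, ``Permutationally invariant quantum tomography,'' \emph{Phys. Rev. Lett.}, vol.~105, 250403, 2010.
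\bibitem{moroder} T.~Moroder \emph{et al.}, ``Permutationally invariant state reconstruction,'' \emph{New J. Phys.}, vol.~14, 105001, 2012.
\bibitem{sun} J.~Sun \emph{et al.}, ``Experimental certification of multipartite Bell correlations using only few-body symmetric correlations,'' arXiv:2609.37442, 2026.
\bibitem{dariano} G.~M. D'Ariano, L.~Maccone, and M.~Paini, ``Spin tomography,'' \emph{J. Opt. B}, vol.~5, p.~77, 2003; arXiv:quant-ph/0210105.
\bibitem{sauvage} F.~Sauvage and M.~Larocca, ``Classical shadows with symmetries,'' arXiv:2408.05279, 2024.
\bibitem{somma} R.~D. Somma, J.~Chiaverini, and D.~J. Berkeland, ``Lower bounds for the fidelity of entangled state preparation,'' arXiv:quant-ph/0606023, 2006.
\bibitem{liu} Y.-C. Liu, X.-D. Yu, J.~Shang, H.~Zhu, and X.~Zhang, ``Efficient verification of Dicke states,'' \emph{Phys. Rev. Appl.}, vol.~12, 044020, 2019.
\bibitem{li} Z.~Li, Y.-G. Han, H.-F. Sun, J.~Shang, and H.~Zhu, ``Verification of phased Dicke states,'' \emph{Phys. Rev. A}, vol.~103, 022601, 2021.
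\bibitem{varshalovich} D.~A. Varshalovich, A.~N. Moskalev, and V.~K. Khersonskii, \emph{Quantum Theory of Angular Momentum}. World Scientific, 1988.
\bibitem{haagerup} U.~Haagerup and H.~Schlichtkrull, ``Inequalities for Jacobi polynomials,'' \emph{Ramanujan J.}, vol.~33, pp.~227--246, 2014.
\bibitem{szego} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th~ed. American Mathematical Society, 1975.
\bibitem{keel} M.~Keel and T.~Tao, ``Endpoint Strichartz estimates,'' \emph{Amer. J. Math.}, vol.~120, pp.~955--980, 1998.
\bibitem{janson} S.~Janson, \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{ouyang} Y.~Ouyang, ``Permutation-invariant quantum codes,'' \emph{Phys. Rev. A}, vol.~90, 062317, 2014.
\bibitem{ryll} J.~Ryll and P.~Wojtaszczyk, ``On homogeneous polynomials on a complex ball,'' \emph{Trans. Amer. Math. Soc.}, vol.~276, pp.~107--116, 1983.
\bibitem{bosonic} ``Measurement limits and a Segal--Bargmann framework for bosonic state tomography,'' arXiv:2612.33396, 2026.
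\end{thebibliography}

\end{document}
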